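\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\fpr}{\mathrm{FPR}}
\newcommand{\fnr}{\mathrm{FNR}}
\newcommand{\otheta}{\theta^{\mathrm{opt}}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Near-Realizability Sustains Investment across Any Number of Groups
when Assessment Rules Are Closed under Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An institution that retrains its classifier changes the return on becoming qualified, and hence the population on which it is trained next. Liu et al.\ showed, for a single group, that the existence of an $\epsilon$-accurate rule keeps the limiting qualification rate within $O(\epsilon)$ of optimal. We extend this guarantee to any number of heterogeneous groups that share one rule. Suppose the class of rules is closed under three-way majority votes, as thresholds and unrestricted classifiers are. Then the population average of each group's worst shortfall over all time is $O(\epsilon)$, with no dependence on the number or sizes of the groups. It is enough that some rule be $\epsilon$-accurate on average. For $k$ groups and a class covered by $m$ majority-closed classes containing that rule, the bound grows by a factor $\min\{m,k\}$, which is tight. Some condition on the class is necessary: however small $\epsilon$ is, linear classifiers in six dimensions can drive the qualification rate of every group to zero. For a single group, we determine the exact worst-case long-run rate and show that the limit in the original theorem need not exist.
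\end{abstract}

\section{Introduction}

Decision rules in hiring and admissions sort applicants, and they also determine whether it pays to acquire the qualifications they look for. When a rule is periodically refit, a group that it assesses badly invests less, and this makes it cheaper for the institution to overlook the qualified members of that group in the next round. It is natural to hope that such feedback is harmless when the prediction problem is easy.

\citet{liu2019} made this hope precise in a model that builds on \citet{coate1993}. Their main theorem considers one group and assumes \emph{near-realizability}: some available rule has both error rates at most $\epsilon$. Under a margin condition on the cost distribution, it concludes that if the initial qualification rate lies in $[s,1-s]$, then the limiting rate is within $O(\epsilon/s)$ of optimal. The proof shows that the rate never leaves $[s,1-s]$, so that errors of both kinds remain expensive to the institution.

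Applicant pools, however, consist of many groups, defined for instance by school, region, language and their intersections. The groups have different features and different costs, and they are assessed by the same rule. Here the argument above breaks down. An accurate rule can fail completely on a group whose share of the population is of order $\epsilon$. That group stops investing, after which rejecting it costs nothing, and the institution can afford to fail on another group. The question is whether a small error budget can be spent again and again.

We find that the answer depends on the class of rules. If the class is closed under majority votes of three rules, the budget can be spent only once in the entire history of the dynamics. This gives an $O(\epsilon/s)$ guarantee for any number of groups of any sizes, uniformly over time. It is the first case of a bound that holds for every class and is tight up to a constant (Section~\ref{sec:many}). In the original single-group setting we replace the bound of \citet{liu2019} by the exact worst case (Section~\ref{sec:single}). Without majority closure the budget can be reused until nobody invests, and this already happens for linear classifiers in $\R^6$ (Section~\ref{sec:collapse}).

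\paragraph{Interventions}
Our results point to a remedy that needs neither group labels nor payments, which is to let the institution optimize over majority votes of its rules. Section~\ref{sec:interventions} compares it with decoupling and subsidies.

\paragraph{Related work}
Later work on these dynamics has studied institutions that anticipate the response to their rule \citep{somerstep2024,penn2025}, and the convergence of retraining has been studied in much greater generality \citep{perdomo2020,hardt2026}. We know of no earlier near-optimality guarantee for retraining a shared rule that is independent of the number and sizes of the groups. Section~\ref{sec:related} gives a fuller comparison and credits the techniques we borrow.

\section{A Model of Retraining with Rational Investment}\label{sec:model}

We use the model of \citet{liu2019}, with a separate cost distribution for each group.

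\subsection{Notation}
An individual has features $X\in\calX$, a qualification $Y\in\{0,1\}$ and a group $A\in\calA$. There are $k=|\calA|<\infty$ groups. Group $a$ has population share $n_a>0$ and qualification rate $\pi_a$. The law $P_a^y$ of $X$ given $Y=y$ and $A=a$ does not change over time. We identify an assessment rule $\theta$ in the class $\Theta$ with the measurable set of features that it accepts, and write
\[
\fnr_a(\theta)=P_a^1(\calX\setminus\theta),\qquad
\fpr_a(\theta)=P_a^0(\theta),\qquad
e_a(\theta)=\fnr_a(\theta)+\fpr_a(\theta).
\]

\subsection{Model Description}

\paragraph{Individuals}
Acceptance is worth $w>0$. Qualification has a random cost $C>0$, and $G_a(x)$ is the probability that $C<x$ in group $a$. In particular, $G_a$ is left-continuous, vanishes on $(-\infty,0]$, and tends to $0$ as $x\downarrow0$. Investing raises the probability of acceptance by $1-e_a(\theta)$. The fraction of group $a$ that invests in response to $\theta$ is therefore $g_a(e_a(\theta))$, where
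\[
g_a(x)=G_a(w(1-x)).
\]
The function $g_a$ is nonincreasing, and the optimal qualification rate is $g_a(0)=G_a(w)$.

\paragraph{Institution}
The institution earns $p=p_{\mathrm{TP}}>0$ per true positive and pays $c=c_{\mathrm{FP}}>0$ per false positive. Its utility is $p\sum_a n_a\pi_a-\ell(\theta,\pi)$, where
\[
\ell(\theta,\pi)=\sum_{a}n_a\bigl[p\,\pi_a\fnr_a(\theta)+c\,(1-\pi_a)\fpr_a(\theta)\bigr].
\]

\paragraph{Dynamics}
Starting from $\pi(0)$, the two sides respond to each other in turn:
\[
\theta_t\in\arg\min_{\theta\in\Theta}\ell(\theta,\pi(t)),\qquad
\pi_a(t+1)=g_a(e_a(\theta_t)).
\]
As in the original model, minimizers are assumed to exist. Our guarantees hold however ties are broken. An equilibrium is a fixed point of the dynamics. Since trajectories need not converge, we measure them by the \emph{shortfalls}
\[
\Delta_a=\sup_{t\ge1}\bigl(G_a(w)-\pi_a(t)\bigr),\qquad \Delta=\sum_a n_a\Delta_a .
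\]
Each group enters $\Delta$ at its own worst round. A bound on $\Delta$ thus applies to every round $t\ge1$ and to any equilibrium or cycle that the trajectory approaches.

\subsection{The Known Guarantee}\label{sec:known}
Theorem 3.2 of \citet{liu2019} assumes that $k=1$ and $p=c=1$, that some rule has $\fnr\le\epsilon$ and $\fpr\le\epsilon$, and that $G$ is $L$-Lipschitz with $s+Lw\epsilon/s\le G(w)\le1-s$ for some $s\in(0,1/2)$. Its conclusion is that, for $\pi(0)\in[s,1-s]$,
\begin{equation}\label{eq:old}
\lim_{t\to\infty}\pi(t)\ \ge\ G(w(1-\epsilon/s)).
\end{equation}
The right side is at least $G(w)-Lw\epsilon/s$.

\section{Near-Realizability with Many Groups}\label{sec:many}

Let $\maj(\theta,\theta',\theta'')$ be the set of points accepted by at least two of the three rules. A class is \emph{majority-closed} if it contains the majority of any three of its members. Every class closed under pairwise unions and intersections has this property. Examples are the class of all measurable rules (a Bayes-optimal institution), thresholds on a fixed score as in \citet{coate1993}, rules that are increasing in every feature, and rules that are constant on the cells of a fixed partition.

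To treat all classes at once, fix a benchmark $\otheta\in\Theta$. The \emph{cover number} $m$ is the least number of majority-closed classes, each containing $\otheta$, whose union is $\Theta$. It is $\infty$ if there is no finite cover, and it is $1$ in all the examples above. Half-planes through the origin of $\R^2$ have $m\le3$: take the rotations of $\otheta$ by less than a half turn in each of the two directions, and the pair formed by $\otheta$ and its opposite.

Our main result follows. It is proved in Appendix~\ref{app:main}.

\begin{theorem}[Investment under near-realizability]\label{thm:main}
Let $s\in(0,1/2)$ and $\kappa=(p+c)/\min\{p,c\}$. Suppose that each $G_a$ is $L$-Lipschitz with $G_a(w)\in[s,1-s]$, and that $\otheta\in\Theta$ satisfies
\[
\sum_a n_a\fnr_a(\otheta)\le\epsilon\quad\text{and}\quad\sum_a n_a\fpr_a(\otheta)\le\epsilon .
\]
Then for every $\pi(0)\in[s,1-s]^{\calA}$,
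\[
\Delta\ \le\ 4\kappa\,\min\{m,k\}\,\frac{Lw\epsilon}{s}.
\]
In particular, if $\Theta$ is majority-closed, then for any number of groups of any sizes,
\[
\sum_a n_a\inf_{t\ge1}\pi_a(t)\ \ge\ \sum_a n_aG_a(w)-\frac{4\kappa Lw\epsilon}{s}.
\]
\end{theorem}

Up to the constant, a majority-closed class gives an arbitrary population the guarantee that \eqref{eq:old} gives a single group. The payoffs may be unequal, and the margin $Lw\epsilon/s$ in the condition on $G(w)$ is no longer needed. The benchmark may even be useless on some groups, so the theorem cannot protect every small group. It does limit how many people are affected: by Markov's inequality, the groups that \emph{ever} fall $\delta$ below their optimal rate after round $0$ make up at most a fraction $\Delta/\delta$ of the population. The institution also does well, since its utility in each round $t\ge1$ is within $p\Delta+(p+c)\epsilon$ of the ideal value $p\sum_an_aG_a(w)$.

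\subsection{The Error Budget Is Spent Only Once}

Theorem~\ref{thm:main} rests on an inequality that makes no assumption on the costs or the initial state. Define
\begin{gather*}
\epsilon_a=e_a(\otheta),\qquad
\bar e_a=\max\Bigl\{\epsilon_a,\ \sup_{t\ge0}e_a(\theta_t)\Bigr\},\qquad
B=\sum_a n_a\bigl[p\,\fnr_a(\otheta)+c\,\fpr_a(\otheta)\bigr],\\
\lambda_a(x)=\min\bigl\{p\,\pi_a(0),\ c\,(1-\pi_a(0)),\ p\,g_a(x),\ c\,(1-G_a(w))\bigr\}.
\end{gather*}
We call $B$ the error budget. As long as the error on group $a$ has never exceeded $x$, the institution puts weight at least $\lambda_a(x)$ on both kinds of mistakes in that group.

\begin{theorem}[Budget inequality]\label{thm:budget}
Let $m<\infty$. For arbitrary cost distributions and any $\pi(0)$, we have $\pi_a(t)\ge G_a(w(1-\bar e_a))$ for all $a$ and all $t\ge1$, and
\begin{equation}\label{eq:budget}
\sum_a n_a\int_{\epsilon_a}^{\bar e_a}\lambda_a(x)\,dx\ \le\ mB .
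\end{equation}
\end{theorem}

We describe the idea for $m=1$ and give the proof in Appendix~\ref{app:main}. Consider the features on which $\theta_t$ is the \emph{first} deployed rule to disagree with the benchmark. Majority votes among $\theta_t$, the benchmark and the earlier rules can undo exactly these disagreements. The institution did not undo them, so the harm they cause is offset by benchmark errors located on the same features. The sets of first disagreement in different rounds are disjoint, and so each benchmark error is used only once.

The proof also covers two departures from the model. The rate $\pi_a(t)$ may be any weighted average of $\pi_a(0)$ and the responses to earlier rules, as with overlapping generations. And $\theta_t$ may miss the minimum loss by $\eta_t\ge0$, in which case $\sum_t\eta_t$ is added to the right side of \eqref{eq:budget}.

\subsection{Tightness}\label{sec:tight}

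The next three propositions are proved in Appendix~\ref{app:tight}. The first shows that, for $p=c$, Theorem~\ref{thm:main} is tight up to a universal constant.

\begin{proposition}[Cascades]\label{prop:cascade}
Let $s\in(0,1/2)$, $p=c=1$ and $w=1-s$, and let costs be uniform on $[0,1]$, so that $L=1$. For any $k\ge2$ and $0<\epsilon<2s/(k-1)$, there is an instance with $k$ groups and $m\le k$ in which $\fnr_a(\otheta)=\fpr_a(\otheta)=\epsilon$ and $\pi_a(0)=1-s$ for all $a$, and
\[
\Delta=\frac{k-1}{2}\cdot\frac{Lw\epsilon}{s}.
\]
This shortfall is attained at an equilibrium.
\end{proposition}

The second shows that the constant in \eqref{eq:budget} is optimal for $m=1$, for small and large errors alike.

\begin{proposition}[Thresholds can exhaust the budget]\label{prop:threshold}
Let $G_1$ be continuous with $pG_1(w)\le c(1-G_1(w))$, and let $E\in(0,1)$ satisfy $g_1(E)>0$. For every small $\delta>0$, there is an instance with two groups and threshold rules in which $\epsilon_1=0$, $\bar e_1=E$, and the left side of \eqref{eq:budget} equals $B/(1+\delta)$.
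\end{proposition}

The third shows that majority closure is exactly what is needed for the budget to be spent only once.

\begin{proposition}[Characterization]\label{prop:iff}
Let $p=c=1$. Suppose $\calX$ is finite and contains a point that every rule accepts and a point that every rule rejects. Then $\sum_a n_a\int_{\epsilon_a}^{\bar e_a}\lambda_a(x)\,dx\le B$ holds for all populations, initial states and benchmarks if and only if $\Theta$ is majority-closed.
\end{proposition}

\section{The Exact Guarantee for a Single Group}\label{sec:single}

We now take $k=1$, drop the subscript $a$, and allow any class $\Theta$.

First, the limit in \eqref{eq:old} need not exist. Let costs be uniform on $[0,1]$, with $w=3/4$ and $p=c=1$. Let $\Theta$ consist of two rules whose error pairs $(\fnr,\fpr)$ are $(0.01,0.01)$ and $(0,0.037)$. The assumptions of Section~\ref{sec:known} hold with $\epsilon=0.01$ and $s=1/4$. The first rule always has loss $0.01$ and induces $\pi=0.735$, where the second has loss $0.009805$. The second induces $\pi=0.72225$, where its own loss exceeds $0.0102$. Every trajectory therefore alternates between these two rates. The proof in \citet{liu2019} does establish \eqref{eq:old} for the lower limit, and we compute the worst case of that quantity.

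Let
\[
\omega(\pi)=\frac{p\pi}{p\pi+c(1-\pi)},\qquad q(x)=\omega(g(x)).
\]
Thus $\omega$ is the relative weight of false negatives in the loss. When $p=c$, we have $\omega(\pi)=\pi$ and $q=g$.

\begin{theorem}[Exact worst case]\label{thm:single}
Let $\epsilon>0$ and $s\in(0,1/2)$, and let $G$ be continuous with $q(0)\le1-s$ and $q(\epsilon/s)\ge s$. Define
\begin{equation}\label{eq:estar}
e^*=\max\left\{x\cdot\max\Bigl\{1,\frac{q(x)}{1-q(x)}\Bigr\}\ :\ 0\le x\le\frac{\epsilon}{s},\ \ x\,q(x)\le\epsilon\right\}.
\end{equation}
Then $e^*\le\epsilon/s$. If some rule has $\fnr\le\epsilon$ and $\fpr\le\epsilon$, and $\omega(\pi(0))\in[s,1-s]$, then
\[
\liminf_{t\to\infty}\pi(t)\ \ge\ G(w(1-e^*)).
\]
For all such $G,w,p,c,s,\epsilon$, equality holds for some admissible initial rate and some class of at most three rules with a fixed tie-breaking order.
\end{theorem}

The assumptions of Section~\ref{sec:known} imply these, since they give $q(\epsilon/s)\ge G(w)-Lw\epsilon/s\ge s$. So Theorem~\ref{thm:single} contains the earlier guarantee. As $\epsilon\to0$ with the other parameters fixed, $q$ tends to $q(0)$ uniformly on $[0,\epsilon/s]$, and hence
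\[
e^*=(1+o(1))\,\frac{\epsilon}{\min\{q(0),\,1-q(0)\}} .
\]
To leading order, the range of initial rates has no effect on the guarantee. The two terms of the inner maximum in \eqref{eq:estar} correspond to the two extremal behaviors: an equilibrium with only false negatives, and a cycle between false negatives and false positives. The proof is in Appendix~\ref{app:single}.

\section{Beyond Majority Closure: Collapse under Linear Rules}\label{sec:collapse}

The class in Proposition~\ref{prop:cascade} is built for the purpose, and one might hope that familiar classes of small VC dimension behave like majority-closed ones. This is false for the linear rules $\{x:h^\top x\ge0\}$, $h\neq0$, which \citet{liu2019} use in their Gaussian example.

\begin{theorem}[Collapse]\label{thm:collapse}
Fix $p,c,w$ and a cost distribution $G$ with $0<G(w)<1$, shared by all groups. Let $\Theta$ be the class of linear rules on $\R^6$. For every sufficiently small $\epsilon>0$, there are $k$ and a population of $k$ groups such that:
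\begin{enumerate}
\item one rule has $\fnr_a=0$ and $\fpr_a\le\epsilon$ in every group;
\item all group sizes are within a factor $1/(1-G(w))$ of each other;
\item from the balanced state $\pi_a(0)=G(w(1-\epsilon/2))$, and from all states near it, $\pi_a(t)=0$ for every $a$ and every $t>k$, however ties are broken.
\end{enumerate}
\end{theorem}

In the construction (Appendix~\ref{app:collapse}), the benchmark wrongly accepts $r$ rare feature vectors. A linear rule can reject any two of them, but only by accepting almost all the unqualified members of one group, and each of the $\binom r2$ pairs corresponds to a different group. The institution makes this trade with the cheapest group. That group then stops investing, so accepting its unqualified members becomes more expensive. The institution now rejects the group and moves on to the next pair. Each benchmark error is used $r-1$ times along the way.

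\subsection{Interventions}\label{sec:interventions}

\paragraph{Subsidies}
Theorem~\ref{thm:collapse} holds for every distribution of positive costs with $0<G(w)<1$. No subsidy that leaves the costs in this family can make linear rules safe for all populations.

\paragraph{Decoupling}
With a separate rule for each group, the dynamics split into $k$ single-group systems. For continuous $G$ and small $\epsilon$, Theorem~\ref{thm:single} then rules out the collapse. This requires the institution to observe and use group membership.

\paragraph{Enlarging the class}
If $\Theta$ is replaced by its closure under repeated majority votes, then $m=1$. For Lipschitz $G$, the population of Theorem~\ref{thm:collapse} then has $\Delta=O(\epsilon)$ by Theorem~\ref{thm:main}. The institution still maximizes its current utility and never uses group labels.

\section{Related Work}\label{sec:related}

The model goes back to the theory of statistical discrimination \citep{arrow1973,coate1993}. The closest work is \citet{liu2019}. Besides \eqref{eq:old}, they treat several groups when a perfect joint rule exists, and they analyze two-group examples in which each group has its own perfect rule. Their one-round comparison of the deployed rule with the benchmark is the starting point for our Theorem~\ref{thm:single} and for the factor $k$ in Theorem~\ref{thm:main}. They also observe limit cycles, though outside the setting of their main theorem.

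\citet{somerstep2024} compare reactive and anticipating employers in the Coate--Loury model. Under a near-separability assumption they bound the gap between two groups at the anticipating employer's optimum. In that result the groups have the same signal distributions and separate thresholds. \citet{penn2025} study the form of optimal rules when behavior responds to the classifier. In our setting the institution does not anticipate anything, and the difficulty is that heterogeneous groups interact through one rule.

Our dynamics are an instance of repeated risk minimization. \citet{perdomo2020} prove convergence for smooth, strongly convex losses and weak feedback, and \citet{hardt2026} handles strong feedback when the retraining map is affine. We bound the quality of a trajectory that may never converge. \citet{zhang2020} study equilibria of qualification rates under a different transition model. \citet{hashimoto2018} show that retraining can amplify the loss of a minority whose members leave, whereas in Theorem~\ref{thm:collapse} the harm reaches everyone. The contrast between robust and cascading best-response dynamics resembles the price of uncertainty of \citet{balcan2009}.

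Several of our tools are classical. Decomposing by the first time an event occurs is the device behind the maximal inequalities of Kolmogorov and Doob. Comparing an optimizer with its unions and intersections with other feasible sets is standard in lattice optimization \citep{topkis1978}. Proposition~\ref{prop:iff} uses the link between majority closure and pairwise consistency \citep{baker1975}, and its minimal obstruction is a hollow star in the sense of \citet{bousquet2020}. Theorem~\ref{thm:collapse} uses the neighborliness of the moment curve \citep{gale1963}.

\section{Discussion and Future Work}

This paper has three main findings.
\begin{enumerate}
\item The near-realizability guarantee extends to any number of groups, uniformly in time, with a tight factor $\min\{m,k\}$ that equals one for majority-closed classes.
\item For a single group, the worst long-run qualification rate is exactly $G(w(1-e^*))$.
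\item For linear rules, near-realizability in every group is compatible with the loss of all investment.
\end{enumerate}

Some questions remain open. Proposition~\ref{prop:iff} characterizes the budget inequality with constant one, but we do not know which classes satisfy it with some finite constant. For linear rules, dimensions three to five are unresolved. Our treatment of approximate optimization adds up the errors over rounds, so a fixed sample size per round yields a guarantee only over a finite horizon. Finally, closing a class under majority can make it much harder to learn, and it would be useful to understand the tradeoff between this cost and the protection that closure provides.

\begin{thebibliography}{99}
\bibitem[Arrow(1973)]{arrow1973} K.~J. Arrow. The theory of discrimination. In \emph{Discrimination in Labor Markets}. Princeton University Press, 1973.
\bibitem[Baker and Pixley(1975)]{baker1975} K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift}, 143, 1975.
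\bibitem[Balcan et~al.(2009)]{balcan2009} M.-F. Balcan, A.~Blum, and Y.~Mansour. The price of uncertainty. In \emph{ACM Conference on Electronic Commerce}, 2009.
\bibitem[Bousquet et~al.(2020)]{bousquet2020} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem[Coate and Loury(1993)]{coate1993} S.~Coate and G.~C. Loury. Will affirmative-action policies eliminate negative stereotypes? \emph{American Economic Review}, 83(5):1220--1240, 1993.
\bibitem[Gale(1963)]{gale1963} D.~Gale. Neighborly and cyclic polytopes. In \emph{Proceedings of Symposia in Pure Mathematics}, volume~7, 1963.
\bibitem[Hardt(2026)]{hardt2026} M.~Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.
\bibitem[Hashimoto et~al.(2018)]{hashimoto2018} T.~B. Hashimoto, M.~Srivastava, H.~Namkoong, and P.~Liang. Fairness without demographics in repeated loss minimization. In \emph{ICML}, 2018.
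\bibitem[Liu et~al.(2019)]{liu2019} L.~T. Liu, A.~Wilson, N.~Haghtalab, A.~T. Kalai, C.~Borgs, and J.~Chayes. The disparate equilibria of algorithmic decision making when individuals invest rationally. arXiv:1910.04123, 2019.
\bibitem[Penn and Patty(2025)]{penn2025} E.~M. Penn and J.~W. Patty. Classification in equilibrium: Structure of optimal decision rules. arXiv:2511.08347, 2025.
\bibitem[Perdomo et~al.(2020)]{perdomo2020} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.
\bibitem[Somerstep et~al.(2024)]{somerstep2024} S.~Somerstep, Y.~Sun, and Y.~Ritov. Learning in reverse causal strategic environments with ramifications on two sided markets. In \emph{ICLR}, 2024.
\bibitem[Topkis(1978)]{topkis1978} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2), 1978.
\bibitem[Zhang et~al.(2020)]{zhang2020} X.~Zhang, R.~Tu, Y.~Liu, M.~Liu, H.~Kjellstr\"om, K.~Zhang, and C.~Zhang. How do fair decisions fare in long-term qualification? In \emph{NeurIPS}, 2020.
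\end{thebibliography}

\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:budget}}\label{app:main}

Write $S=\otheta$, let $\sd$ denote symmetric difference, and put
\[
\sigma_a(t)=\min\{p\,\pi_a(t),\ c\,(1-\pi_a(t))\}.
\]
If $e_a(\theta_j)\le x$ for all $j<t$, then $\min\{\pi_a(0),g_a(x)\}\le\pi_a(t)\le\max\{\pi_a(0),G_a(w)\}$. Therefore
\begin{equation}\label{eq:weight}
e_a(\theta_j)\le x\ \text{ for all } j<t\quad\Longrightarrow\quad\sigma_a(t)\ge\lambda_a(x).
\end{equation}
This includes $t=0$. It also holds when $\pi_a(t)$ is a weighted average of $\pi_a(0)$ and the responses to earlier rules.

\begin{lemma}[Undoing new disagreements]\label{lem:undo}
Let $\Theta'$ be majority-closed and contain $S,\theta,\vartheta_1,\dots,\vartheta_j$, where $j\ge0$. Let $N=(\theta\sd S)\setminus\bigcup_{i\le j}(\vartheta_i\sd S)$. Then $\theta\sd N\in\Theta'$.
\end{lemma}

\begin{proof}
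Flipping all three votes flips their majority. Hence $\calD=\{\vartheta\sd S:\vartheta\in\Theta'\}$ is majority-closed, and it contains $\emptyset$. It is closed under intersection, because $\maj(\emptyset,E,E')=E\cap E'$. Let $D=\theta\sd S$. If $E,E'\in\calD$ are subsets of $D$, then $E\cup E'=\maj(D,E,E')\in\calD$. It follows that
\[
D\setminus N=\bigcup_{i\le j}\bigl(D\cap(\vartheta_i\sd S)\bigr)\in\calD .
\]
Since $N\subseteq D$, the corresponding rule is $(D\setminus N)\sd S=\theta\sd N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
The bound on $\pi_a(t)$ holds because $g_a$ is nonincreasing. In proving \eqref{eq:budget} we allow $\theta_t$ to miss the minimum loss by $\eta_t\ge0$. The theorem is the case $\eta_t=0$.

Let $\Theta_1,\dots,\Theta_m$ be majority-closed classes that contain $S$ and have union $\Theta$. Choose $i(t)$ with $\theta_t\in\Theta_{i(t)}$, and define
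\[
D_t=\theta_t\sd S,\qquad N_t=D_t\setminus\bigcup_{j<t:\ i(j)=i(t)}D_j .
\]
Sets $N_t$ with the same index $i(t)$ are disjoint, so each point lies in at most $m$ of the $N_t$. Also $D_t\subseteq\bigcup_{j\le t}N_j$, since a point belongs to $N_j$ if $j$ is the first round in which it belongs to $D_j$. Define the measures
\[
\mu_a(N)=P_a^1(N\cap S)+P_a^0(N\setminus S),\qquad
\nu(N)=\sum_a n_a\bigl[p\,P_a^1(N\setminus S)+c\,P_a^0(N\cap S)\bigr].
\]
The first counts individuals whom $S$ classifies correctly, and the second those whom it misclassifies. Neither depends on time, and $\nu(\calX)=B$.

By Lemma~\ref{lem:undo}, $\theta_t\sd N_t\in\Theta$. This rule agrees with $\theta_t$ outside $N_t$. On $N_t$ it agrees with $S$, while $\theta_t$ does the opposite. Consequently
\begin{align}
\eta_t&\ge\ell(\theta_t,\pi(t))-\ell(\theta_t\sd N_t,\pi(t))\notag\\
&=\sum_a n_a\,p\,\pi_a(t)\bigl[P_a^1(N_t\cap S)-P_a^1(N_t\setminus S)\bigr]\notag\\
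&\qquad+\sum_a n_a\,c\,(1-\pi_a(t))\bigl[P_a^0(N_t\setminus S)-P_a^0(N_t\cap S)\bigr]\notag\\
&\ge\sum_a n_a\,\sigma_a(t)\,\mu_a(N_t)-\nu(N_t).\label{eq:round}
\end{align}

Let $z_a(t)=\epsilon_a+\sum_{j<t}\mu_a(N_j)$. An error of $\theta_j$ is either an error of $S$, or it falls in $D_j$ on an individual whom $S$ classifies correctly. So for $j<t$,
\[
e_a(\theta_j)\le\epsilon_a+\mu_a(D_j)\le z_a(t).
\]
This shows that $\lim_t z_a(t)\ge\bar e_a$ and, by \eqref{eq:weight}, that $\sigma_a(t)\ge\lambda_a(z_a(t))$. As $\lambda_a$ is nonincreasing on $[0,\infty)$,
\[
\sigma_a(t)\,\mu_a(N_t)\ \ge\ \int_{z_a(t)}^{z_a(t+1)}\lambda_a(x)\,dx .
\]
Substitute this in \eqref{eq:round} and sum over $t$. Since $\lambda_a\ge0$, we obtain
\[
\sum_a n_a\int_{\epsilon_a}^{\bar e_a}\lambda_a(x)\,dx\ \le\ \sum_t\nu(N_t)+\sum_t\eta_t\ \le\ mB+\sum_t\eta_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
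Put $b=\min\{p,c\}$, so that $B\le b\kappa\epsilon$, and put $x_a=\Delta_a/(Lw)$. The Lipschitz condition gives $g_a(x)\ge G_a(w)-Lwx$ for $x\ge0$, and hence $\sup_te_a(\theta_t)\ge x_a$. Groups with $x_a=0$ contribute nothing to $\Delta$, so suppose $x_a>0$. Since $\Delta_a\le G_a(w)$, for $0\le x\le x_a$ we have
\[
g_a(x)\ge G_a(w)-\Delta_a\,x/x_a\ge s\,(1-x/x_a).
\]
The other three terms in the definition of $\lambda_a$ are at least $bs$. Thus
\begin{equation}\label{eq:linear}
\lambda_a(x)\ge bs\,(1-x/x_a)\qquad\text{for } 0\le x\le x_a .
\end{equation}

\emph{The bound in terms of $m$.} By \eqref{eq:linear} and $x_a\le\bar e_a$,
\[
\frac{bs\,x_a}{2}=\int_0^{x_a}bs\,(1-x/x_a)\,dx\ \le\ bs\,\epsilon_a+\int_{\epsilon_a}^{\bar e_a}\lambda_a(x)\,dx .
\]
Multiply by $n_a/b$, sum over $a$ and apply Theorem~\ref{thm:budget}. Since $\sum_an_a\epsilon_a\le2\epsilon$ and $2s<1\le m\kappa/2$,
\[
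\frac s2\sum_an_ax_a\le2s\epsilon+m\kappa\epsilon\le\tfrac32\,m\kappa\epsilon .
\]
Hence $\Delta\le3\kappa mLw\epsilon/s$.

\emph{The bound in terms of $k$.} Fix $a$, and let $t$ be the first round with $e_a(\theta_t)>x_a/2$. By \eqref{eq:weight} and \eqref{eq:linear}, $\sigma_a(t)\ge bs/2$. Therefore
\[
\frac{n_a\,bs\,x_a}{4}\le n_a\sigma_a(t)\,e_a(\theta_t)\le\ell(\theta_t,\pi(t))\le\ell(S,\pi(t))\le B\le b\kappa\epsilon .
\]
So $n_a\Delta_a\le4\kappa Lw\epsilon/s$, and summing over the $k$ groups finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:tight}}\label{app:tight}

Here and in Appendix~\ref{app:single} we sometimes specify rules only by their error rates. Any such specification can be realized by making the $2k$ distributions $P_a^y$ uniform on disjoint intervals.

\begin{proof}[Proof of Proposition~\ref{prop:cascade}]
Groups $1,\dots,k-1$ have size $n=\epsilon/(2s)$, and group $k$ contains everyone else. The class consists of $\otheta$ and rules $\vartheta_1,\dots,\vartheta_k$. The rule $\vartheta_j$ rejects all members of the groups $a<j$, accepts all members of group $j$ if $j<k$, and is perfect on the remaining groups. Each pair $\{\otheta,\vartheta_j\}$ is majority-closed, so $m\le k$.

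We claim that in round $t\le k-1$ the groups $a\le t$ have rate $0$ and the others have rate $1-s$. This holds for $t=0$. In such a state, $\vartheta_{t+1}$ has loss at most $ns$. The benchmark has loss $\epsilon=2ns$, each $\vartheta_j$ with $j\le t$ has loss $n$, and each $\vartheta_j$ with $j>t+1$ has loss at least $n(1-s)$. So $\vartheta_{t+1}$ is the unique optimum. For $t<k-1$ it induces the next claimed state, and for $t=k-1$ it reproduces the current one. Hence $\Delta=(k-1)n(1-s)$, which is the stated value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Let $\calX=[0,1]$, $\Theta=\{(\tau,1]:0\le\tau\le1\}$, $\otheta=(0,1]$ and $n_1=n_2=1/2$. Qualified individuals have uniform scores. Group 1 starts at $\pi_1(0)=G_1(w)$, and its unqualified members have score $0$. Group 2 has $\pi_2(0)=G_2(w)=0$, so it never invests. Its unqualified members have density $(1+\delta)(p/c)g_1(x)$ on $(0,E]$, and their remaining mass is at $0$. This is a probability distribution once $(1+\delta)E\le1$. We have
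\[
\epsilon_1=0,\qquad\lambda_1=p\,g_1,\qquad\lambda_2=0,\qquad B=\frac{(1+\delta)p}{2}\int_0^Eg_1(x)\,dx ,
\]
so it remains to show that $\bar e_1=E$.

The threshold $\tau$ has error $\tau$ on group 1, and its utility is
\[
\frac p2\int_\tau^1\bigl[\pi_1-(1+\delta)g_1(x)\mathbf 1\{x\le E\}\bigr]dx .
\]
Since $g_1$ is continuous, nonincreasing and positive on $[0,E]$, there is $\zeta>0$ such that $(1+\delta)g_1(x)>g_1(u)$ whenever $x,u\in[0,E]$ and $x\le u+\zeta$. If $\pi_1=g_1(u)$ with $u\in[0,E]$, the integrand is negative up to $\min\{u+\zeta,E\}$ and positive beyond $E$. The next threshold therefore lies in $[\min\{u+\zeta,E\},E]$. Starting from $u=0$, the threshold reaches $E$ in finitely many rounds and stays there.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iff}]
Sufficiency is Theorem~\ref{thm:budget}. For necessity, suppose that the majority $M$ of some three rules is not in $\Theta$. Let $\{x_1,\dots,x_r\}$ be an inclusion-minimal set on which no rule coincides with $M$. At each point at most one of the three rules differs from $M$, so on any two points one of them coincides with $M$. Hence $r\ge3$. Let $y_j$ be the label that $M$ gives to $x_j$. Every rule mislabels some $x_j$, and by minimality, for each $j$ some rule mislabels only $x_j$. Let $\otheta$ mislabel only $x_3$.

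Take $r$ groups of equal size. A member of group $j$ with $Y=y_j$ has feature $x_j$ with probability $\delta_j$, where $\delta_1=\delta_2=0.5$ and $\delta_j=0.2$ for $j\ge3$. Everyone else is placed at the always accepted point if qualified, and at the always rejected point if not. Costs take only the values $w/8$ and $2w$. All errors are at most $1/2$ and $g_j$ is constant on $[0,1/2]$, so we may prescribe $\pi_j(0)$ and $\pi_j(1)=G_j(w)$ freely. Choose them so that the fraction of group $j$ with $Y=y_j$ in rounds $0$ and $1$ is $(0.3,0.4)$ for $j=1$, $(0.4,0.3)$ for $j=2$, and $(1,1)$ for $j\ge3$.

In round $0$, mislabeling $x_1$ costs $0.15/r$, and mislabeling any other $x_j$ costs $0.2/r$. So $\theta_0$ mislabels $x_1$. In the same way, $\theta_1$ mislabels $x_2$. For $j=1,2$ we thus have $\epsilon_j=0$, $\bar e_j=0.5$ and $\lambda_j=0.3$ on $[0,0.5]$. The left side of the inequality is at least $0.3/r$, whereas $B=0.2/r$.
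\end{proof}

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

The function $q$ is continuous and nonincreasing, and it maps $[0,\epsilon/s]$ into $[s,1-s]$. In particular $\epsilon/s<1$. Call $x$ \emph{feasible} if it meets the constraints in \eqref{eq:estar}. The feasible set is compact and contains all small $x\ge0$, so $e^*$ is attained and positive. A feasible $x$ has $x\le\epsilon/s$ and $xq(x)/(1-q(x))\le\epsilon/s$. Hence $e^*\le\epsilon/s$.

\paragraph{Lower bound}
Write $\omega_t=\omega(\pi(t))$ and $e_t=e(\theta_t)$. The rule $\theta_t$ minimizes the normalized loss $\omega_t\fnr+(1-\omega_t)\fpr$, which is at most $\epsilon$ for the accurate rule. So $\min\{\omega_t,1-\omega_t\}\,e_t\le\epsilon$. Since $\omega_{t+1}=q(e_t)$, induction gives $\omega_t\in[s,1-s]$ and $e_t\le\epsilon/s$ for all $t$. We claim that for $t\ge1$,
\begin{equation}\label{eq:rec}
e_t\le F(e_{t-1}),\qquad\text{where } F(x)=\max\{e^*,\ \epsilon/q(x)\}.
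\end{equation}
Let $x=e_{t-1}$, so that $\omega_t=q(x)$. If $q(x)\le1/2$, then $e_t\le\epsilon/q(x)$. If $q(x)>1/2$, the previous rule $\theta_{t-1}$ has normalized loss at most $xq(x)$ in round $t$, and so
\[
e_t\le\frac{\min\{\epsilon,\ xq(x)\}}{1-q(x)} .
\]
If $x$ is feasible, this is at most $e^*$. Otherwise, by continuity some $x'<x$ has $x'q(x')=\epsilon$. This $x'$ is feasible and $q(x')\ge q(x)$, so $e_t\le x'q(x')/(1-q(x'))\le e^*$. This proves \eqref{eq:rec}.

The map $F$ is continuous and nondecreasing from $[0,\epsilon/s]$ to $[e^*,\epsilon/s]$. Every $x\in(e^*,\epsilon/s]$ is infeasible, and therefore has $F(x)<x$. The iterates $F^t(\epsilon/s)$ thus decrease to a fixed point, which can only be $e^*$. By \eqref{eq:rec}, $e_t\le F^t(\epsilon/s)$. Hence $\limsup_te_t\le e^*$ and $\liminf_t\pi(t)\ge g(e^*)$.

\paragraph{Equality}
Let $x>0$ attain the maximum in \eqref{eq:estar}, and start at $\pi(0)=g(x)$, so that $\omega_0=q(x)\in[s,1-s]$. We name rules by their pairs $(\fnr,\fpr)$ and break ties in the order listed.

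If $q(x)\le1/2$, then $e^*=x$. Take the rules $(x,0)$ and $(\epsilon,\epsilon)$. The first has normalized loss $xq(x)\le\epsilon$, so $g(e^*)$ is an equilibrium.

If $q(x)>1/2$, then $e^*=xq(x)/(1-q(x))>x$. Take the rules $(0,e^*)$, $(x,0)$ and $(\epsilon,\epsilon)$. At rate $g(x)$ the first two both have normalized loss $xq(x)\le\epsilon$, so the next rate is $g(e^*)$. If $g(e^*)=g(x)$, this is an equilibrium. Otherwise $q(e^*)<q(x)$. At rate $g(e^*)$, the rule $(x,0)$ then has normalized loss below $xq(x)$, and $(0,e^*)$ has normalized loss above it. So $(x,0)$ is chosen and the rate returns to $g(x)$. In each case $\liminf_t\pi(t)=g(e^*)$. \qed

\section{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

\paragraph{Parameters}
Let $\gamma=G(w(1-\epsilon/2))<1$. By left-continuity $\gamma\to G(w)>0$ as $\epsilon\to0$, so we may assume that $\epsilon<1$ and $p\gamma>c\epsilon$. Let $r$ be a large integer, let $k=\binom r2$, and list the two-element subsets of $\{1,\dots,r\}$ as $I_0,\dots,I_{k-1}$. The groups are $a=0,\dots,k-1$. Put
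\[
\rho=(1-\gamma)^{-1/k},\qquad Q_a=(1-\gamma)\rho^a,\qquad
n_a=\frac{Q_{a+1}-Q_a}{\gamma}=\frac{Q_a(\rho-1)}{\gamma}.
\]
The sizes sum to $(Q_k-Q_0)/\gamma=1$. They increase with $a$, and any two have ratio less than $1/(1-\gamma)\le1/(1-G(w))$. This proves part 2. Define also
\[
\alpha=\frac{3r}{2}\cdot\frac{(1-\epsilon/2)(1-\gamma)(\rho-1)}{\gamma},\qquad
\delta=\frac\epsilon2-\alpha\Bigl(1-\frac2r\Bigr),\qquad
\xi=G(2w\alpha/r).
\]
As $r\to\infty$ we have $\rho-1=O(r^{-2})$, so $\alpha\to0$, $\delta\to\epsilon/2$ and $\xi\to0$. For large $r$, therefore,
\begin{equation}\label{eq:large}
\delta>0,\qquad\delta+\alpha\le\epsilon,\qquad p\xi<c(1-\xi)\delta,\qquad\rho(1-\gamma)<1-\xi .
\end{equation}

\paragraph{Features}
For $1\le i\le r$, and for each group $a$ with $I_a=\{i,j\}$, let
\[
v_i=(1,i,i^2,i^3,i^4,0),\qquad x_a=v_i+v_j,\qquad y_a=(0,0,0,0,-a,1).
\]
Qualified members of group $a$ have feature $y_a$. Unqualified members have feature $y_a$ with probability $\delta$, each $-v_i$ with probability $\alpha/r$, and $x_a$ with probability $1-\delta-\alpha$. For $h=(h_0,\dots,h_5)$ write $f(z)=\sum_{l=0}^4h_lz^l$. Then
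\[
h^\top(-v_i)=-f(i),\qquad h^\top x_a=\sum_{i\in I_a}f(i),\qquad h^\top y_a=h_5-ah_4 .
\]
The rule $h=(-1,0,0,0,0,1)$ accepts every $y_a$ and rejects every $x_a$. It has $\fnr_a=0$ and $\fpr_a=\delta+\alpha\le\epsilon$, which proves part 1.

\paragraph{The trajectory}
We show by induction that, for $0\le t\le k$,
\begin{equation}\label{eq:state}
\pi_a(t)=\begin{cases}0&\text{if } a<t-1,\\ \xi&\text{if } a=t-1,\\ \gamma&\text{if } a\ge t.\end{cases}
\end{equation}
This holds for $t=0$. Assume it for some $t<k$. We minimize the loss on the points $y_a$ and the loss on the other points separately, and then exhibit one rule that attains both minima.

\emph{The points $y_a$.} Rejecting $y_a$ costs $n_ap\pi_a$, and accepting it costs $n_ac(1-\pi_a)\delta$. By $p\gamma>c\epsilon$ and \eqref{eq:large}, the unique best choice is to accept $y_a$ exactly when $a\ge t$.

\emph{The other points.} These carry only unqualified individuals. With the convention $n_{-1}=0$,
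\[
\sum_an_a(1-\pi_a(t))=1-\gamma+\gamma\sum_{a<t}n_a-\xi n_{t-1}=Q_t-\xi n_{t-1}.
\]
So each $-v_i$ has mass $W=(\alpha/r)(Q_t-\xi n_{t-1})$, while $x_a$ has mass $M_a=(1-\delta-\alpha)\,n_a(1-\pi_a(t))$.

The mass $M_t$ is strictly smaller than every other $M_a$. For $a>t$ this follows from $n_t<n_a$. For $a<t-1$ it follows from $(1-\gamma)n_t<n_a$, and for $a=t-1$ from the last inequality in \eqref{eq:large}. Moreover,
\[
\frac{W}{M_t}=\frac32\cdot\frac{1-\epsilon/2}{1-\delta-\alpha}\cdot\Bigl(1-\frac{\xi n_{t-1}}{Q_t}\Bigr).
\]
Since $Q_t\ge1-\gamma$, this ratio tends to $3/2$ uniformly in $t$. We take $r$ large enough that $M_t<W<2M_t$ for all $t<k$.

Suppose a rule rejects $-v_i$ exactly for $i\in T$, and let $u=|T|$. Then $f>0$ on $T$, so the rule accepts every $x_a$ with $I_a\subseteq T$. The total mass that it accepts on the points $-v_i$ and $x_a$ is therefore at least
\[
\psi(u)=(r-u)W+\binom u2M_t .
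\]
The increment $\psi(u+1)-\psi(u)=uM_t-W$ is negative for $u\le1$ and positive for $u\ge2$. So the accepted mass is at least $\psi(2)$. Equality holds exactly when $T=I_t$ and $x_t$ is the only accepted point among the $x_a$.

\emph{An optimal rule.} Let $I_t=\{i,j\}$, and take
\[
f(z)=\tfrac14-(z-i)^2(z-j)^2,\qquad h_5=\tfrac12-t .
\]
Then $f=1/4$ on $I_t$, and $f\le-3/4$ at all other integers. So $T=I_t$, and $x_a$ is accepted only for $a=t$. Since $h_4=-1$, we have $h^\top y_a=a-t+1/2$, and $y_a$ is accepted exactly when $a\ge t$. This rule attains both minima. Every optimal rule must therefore make the same decisions on all the points $y_a$, $x_a$ and $-v_i$.

\emph{The response.} A group $a>t$ has $\fnr_a=0$ and $\fpr_a=\delta+\alpha(1-2/r)=\epsilon/2$, so its rate remains $\gamma$. Group $t$ has $\fnr_t=0$ and $\fpr_t=1-2\alpha/r$, so its rate becomes $\xi$. A group $a<t$ has $\fnr_a=1$, so its rate becomes $0$. This is \eqref{eq:state} for $t+1$.

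\paragraph{Conclusion}
In round $k$ all rates are at most $\xi$. In any such state, rejecting $y_a$ is strictly cheaper than accepting it, for every $a$. Lowering $h_5$ far enough rejects all the $y_a$ and changes no decision on the other points. So every optimal rule rejects all the $y_a$, and the next state is $0$. Hence $\pi(t)=0$ for all $t>k$.

Finally, the features have finite support, so there are finitely many decision patterns, and the optimal pattern in round $0$ is unique. It remains the unique optimum for all nearby initial states, and these lead to the same trajectory from round $1$ on. This proves part 3. \qed

\end{document}
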